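\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{hyperref}

\newcommand{\Diagonal}{\textsc{Diagonal}\xspace}

\begin{document}
\title{A Short Runtime Proof for Competitive Coevolution on Diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A competitive co-evolutionary algorithm (CoEA) improves designs and test cases
by playing them against each other. With binary payoffs, selection has nothing
to work with once one side is too far ahead. Lehre and Lin (2024) showed that
the $(1,\lambda)$-CoEA, restarted periodically from the all-zero strings,
nevertheless finds a $\delta$-approximation to the optimum of the \Diagonal game
within $24(2-\delta)\lambda n$ expected evaluations, provided that the mutation
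rate is $\chi/n$ with $\chi\in(0,1)$ and
$\lambda\geq(264(2-\delta)n)^{4/(1-\chi)}$.

This paper gives a short, self-contained proof of their theorem. A lead that is
hard to answer is about equally hard to obtain, so the two probabilities almost
cancel, and a sum over the possible positions finishes the argument. The only
estimate on mutation is a standard two-sided binomial bound. The same proof shows
that the exact optimum is reached within $2n$ generations with probability
$1-O(1/n)$. A more careful evaluation of the sum shows that an offspring
population linear in $n$ suffices for the original runtime bound.
\end{abstract}

\section{Introduction}

In test-based optimisation, the quality of a design is revealed only by the
tests that it passes or fails. Competitive CoEAs evolve the tests together with
the designs, an approach made popular by Hillis' work on sorting
networks~\cite{hillis}. It relies on the two sides remaining comparable in
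strength. If all offspring of one side lose, they all receive the same payoff,
and selection becomes blind. This failure is known as disengagement.

Runtime analysis makes it possible to say when such failures are avoided.
Results are available for bilinear games~\cite{lehre,hevia} and for impartial
combinatorial games~\cite{benford}. For binary test-based problems, Lehre and
Lin~\cite{LL24} proposed the \Diagonal game, in which a design passes a test if
it has at least as many $1$-bits. Their main result~\cite[Theorem~4]{LL24} is
that the $(1,\lambda)$-CoEA with alternating updates and restarts approximates
the optimum in expected time $O(\lambda n)$ when $\lambda$ is a large enough
polynomial. They later analysed a different, population-based algorithm on the
same game~\cite{LL25}. We know of no proof of the result for the
$(1,\lambda)$-CoEA other than the original one.

That proof confines the search to a tube of width
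$\Theta(\ln\lambda/\ln\ln\lambda)$ around the diagonal. The tube has to be narrow
enough for the losing player to jump across it, and wide enough for the selected
offspring to stay inside. Reconciling these demands occupies most of a chain of
ten lemmas, which use moment generating functions, Chernoff bounds for offspring
counts and the Lambert $W$ function. Additive drift and Markov's inequality then
give the runtime. The resulting requirement on $\lambda$ is of order
$n^{4/(1-\chi)}$, although the experiments in~\cite{LL24} succeed with
$\lambda=n$. This raises two questions.
\begin{enumerate}
  \item Can disengagement be ruled out directly, without a tube?
  \item Is a linear number of offspring enough?
\end{enumerate}

\subsubsection*{Our Contributions}
We answer both questions positively. For each position, we bound the probability
that the players first disengage exactly there. If one offspring of the losing
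player catches up with probability $q>0$, then all $\lambda$ offspring fail with
probability at most $1/(\lambda q)$. On the other hand, the position is reached
with probability only $O(nq)$. The product is $O(n/\lambda)$ \emph{however small
$q$ is}, and there are $O(n^2)$ positions. The positions with $q=0$ contribute a
geometric series. This proves the theorem of Lehre and Lin at full strength
(Theorem~\ref{thm:main}), with no tube, concentration inequality or drift
theorem. The extension to linear $\lambda$ (Theorem~\ref{thm:linear}) is separate
and is not needed for that proof.

From~\cite{LL24} we keep the notion of crossing the diagonal, the observation
that selection is uniform among the crossing offspring, and the use of restarts.
None of the lemmas of that paper is assumed. The closest earlier technique is the
fitness level method with visit probabilities of Doerr and K\"otzing~\cite{DK}.
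For the $(1+1)$~EA on \textsc{OneMax}, they bound the probability of skipping a
level by a ratio of two mutation probabilities, and cancel this bound against the
probability of leaving the level~\cite[Lemma~12 and Theorem~13]{DK}. We apply
such a ratio to overshoots of every length, and cancel it against the probability
that the \emph{opponent} can reply.

\section{Preliminaries}

Let $n\geq2$, let $\chi\in(0,1)$, and put $p:=\chi/n$. We write $|z|_1$ for the
number of $1$-bits of $z\in\{0,1\}^n$, and set $\binom md=0$ for $d>m$. In
asymptotic statements, $\chi$ and $\delta$ are fixed and $n$ tends to infinity.

\subsection{\Diagonal Games}

\begin{definition}[\cite{LL24}]
For a design $x\in\{0,1\}^n$ and a test $y\in\{0,1\}^n$, the payoff of the
\Diagonal game is $g(x,y)=1$ if $|x|_1\geq|y|_1$, and $g(x,y)=0$ otherwise.
\end{definition}

Player $x$ maximises $g$ and player $y$ minimises it. The \emph{position} of a
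pair $(x,y)$ is $(X,Y):=(|x|_1,|y|_1)\in\{0,\dots,n\}^2$. As in~\cite{LL24}, the
optimum to be found is the maximin pair $(1^n,1^n)$, and a pair, or its position,
is a \emph{$\delta$-approximation} if $2n-X-Y<\delta n$.

\subsection{Mutation Toolbox}

Mutation flips each bit independently with probability $p$. The \emph{gain} of an
offspring is its number of $1$-bits minus that of its parent. Let $q(m,d)$ be the
probability that the gain is at least $d$ when the parent has $m$ zeros. We need
one standard estimate; for the upper bound, compare~\cite[Lemma~3]{GW}
and~\cite[Lemma~1.10.37]{doerr}. Its proof, like all others, is given in the
appendix.

\begin{restatable}{lemma}{LemMutation}\label{lem:mutation}
For all integers $0\leq m\leq n$ and $d\geq1$,
\[
  (1-\chi)\binom md p^d\;\leq\; q(m,d)\;\leq\;\binom md p^d .
\]
\end{restatable}

\section{Competitive Coevolution Rarely Disengages on Diagonal}

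Algorithm~\ref{alg:coea} is the algorithm of~\cite{LL24}, with the initialisation
prescribed in their main theorem. Runtime is measured in payoff evaluations, so a
generation costs $\lambda$. We write $(X_t,Y_t)$ for the position after
generation $t$. Restarts play no role until Section~\ref{sec:runtime}.

\begin{algorithm}
\caption{$(1,\lambda)$-CoEA with alternating updates~\cite{LL24}}
\label{alg:coea}
\begin{algorithmic}[1]
  \State $x:=0^n$; $y:=0^n$.
  \For{$t=1,2,\dots$}
    \If{$t$ is odd}
      \State Create $y^1,\dots,y^\lambda$ by independent mutations of $y$.
      \State Replace $y$ by a $y^i$ minimising $g(x,y^i)$, breaking ties uniformly.
    \Else
      \State Create $x^1,\dots,x^\lambda$ by independent mutations of $x$.
      \State Replace $x$ by an $x^i$ maximising $g(x^i,y)$, breaking ties uniformly.
    \EndIf
  \EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Chase under Alternating Update}

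The following terms allow us to treat both players at once.

\begin{definition}
At position $(X,Y)$, the \emph{loser} is $y$ if $X\geq Y$, and $x$ otherwise. The
loser's \emph{target} is the least number of $1$-bits with which it would win,
namely $X+1$ for $y$ and $Y$ for $x$. The position has \emph{type} $(m,d)$ if the
loser has $m$ zeros and is $d$ short of its target. That is,
\[
  (m,d)=\begin{cases}(n-Y,\;X-Y+1)&\text{if }X\geq Y,\\
                     (n-X,\;Y-X)&\text{if }X<Y.\end{cases}
\]
We call $d$ the \emph{gap}.
\end{definition}

Note that $1\leq d\leq m$ if $X<n$, whereas $d=m+1$ if $X=n$.

\begin{definition}
A generation is a \emph{crossing} if it mutates the loser and some offspring
reaches or exceeds the target. Let $\tau$ be the number of generations before the
first one that is not a crossing. The \emph{chase} is the sequence
$(X_t,Y_t)_{0\leq t\leq\tau}$, and $S:=(X_\tau,Y_\tau)$ is its \emph{endpoint}.
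\end{definition}

A crossing selects a winning offspring, so the other player becomes the loser and
is mutated next. The first generation mutates $y$, the loser at $(0,0)$. Hence it
is the loser's turn at every position of the chase. Moreover, a crossing
increases one coordinate and leaves the other unchanged. So no position is
visited twice, and
\begin{equation}\label{eq:progress}
  X_t+Y_t\geq t\quad\text{for all }t\leq\tau;
  \qquad\text{in particular, }\tau\leq2n .
\end{equation}
It remains to find out where the chase ends. It ends at a position $v$ of type
$(m,d)$ exactly when it visits $v$ and the next $\lambda$ offspring all gain less
than $d$. Thus
\begin{equation}\label{eq:end}
  \Pr(S=v)=\Pr(\text{the chase visits }v)\cdot\bigl(1-q(m,d)\bigr)^{\lambda}.
\end{equation}
The two phases of the analysis deal with these two factors.

\subsection{Phase 1: Arriving at a Position}

A gap of $d$ arises only if the previous mover overshoots its target by $d-1$.
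The payoff is binary, so selection does nothing to encourage an overshoot.

\begin{restatable}{lemma}{LemVisit}\label{lem:visit}
For every position $v$ of type $(m,d)$,
\[
  \Pr(\text{the chase visits }v)\;\leq\;
  \frac{1}{(1-\chi)\,d}\binom m{d-1}p^{d-1}.
\]
\end{restatable}

This bound does not depend on $\lambda$. A larger population makes a lead easier
to answer, while large leads remain rare.

\subsection{Phase 2: Leaving a Position}

The upper bound in Lemma~\ref{lem:visit} has almost the same form as the lower
bound on $q(m,d)$ in Lemma~\ref{lem:mutation}. When both are inserted
in~\eqref{eq:end}, the binomial coefficients and all but one of the powers of $p$
drop out.

\begin{restatable}{lemma}{LemEnd}\label{lem:end}
For every $\lambda\geq1$,
\[
  \Pr\bigl(S\neq(n,n)\bigr)\;\leq\;
  \frac{n^2(n+1)}{\chi(1-\chi)^2\lambda}+\frac{\chi}{(1-\chi)n}.
\]
\end{restatable}

The first term covers the positions where the loser could cross but fails to do
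so. The second covers the positions where $x=1^n$ and $y\neq1^n$, at which no
crossing is possible. By~\eqref{eq:progress}, Lemma~\ref{lem:end} shows that for
$\lambda\geq n^4$ a single run reaches the exact optimum within $2n$ generations
with probability $1-O(1/n)$.

\subsection{Expected Runtime}\label{sec:runtime}

A restart begins Algorithm~\ref{alg:coea} afresh. If the number $T_c$ below is
not an integer, we round it up; the choice of rounding does not affect the
proofs.

\begin{restatable}{theorem}{ThmMain}\label{thm:main}
Fix $\chi,\delta\in(0,1)$, and let $n$ be sufficiently large. Run the
$(1,\lambda)$-CoEA on \Diagonal from $x=y=0^n$, with a restart every $2T_c$
generations, where $T_c:=4(2-\delta)n$. If $\lambda\geq n^4$, and in particular
if $\lambda\geq(264(2-\delta)n)^{4/(1-\chi)}$, then the expected number of
evaluations until a $\delta$-approximation is found is at most
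\[
  \bigl((2-\delta)n+O(1)\bigr)\lambda\;\leq\;24(2-\delta)\lambda n .
\]
\end{restatable}

Theorem~\ref{thm:main} contains~\cite[Theorem~4]{LL24}. The proof given there
also takes $n$ to be sufficiently large, and some such assumption is unavoidable.
Indeed, if $n$ and $\delta$ are fixed and $\chi\to0$, then the least admissible
$\lambda$ stays bounded, while a generation leaves $(0,0)$ with probability at
most $\lambda\chi\to0$.

Lemma~\ref{lem:end} charges the same amount to every position with $X<n$. Summing
over the gaps with more care answers the second question of the introduction.

\begin{restatable}{theorem}{ThmLinear}\label{thm:linear}
In the setting of Theorem~\ref{thm:main}, the bound $24(2-\delta)\lambda n$ holds
for every
\[
  \lambda\;\geq\;\frac{32\,n}{\delta\chi(1-\chi)^2}.
\]
\end{restatable}

\section{Discussion and Conclusion}

The $(1,\lambda)$-CoEA stays engaged on \Diagonal because both players use the
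same mutation operator and neither is rewarded for winning by a large margin.
Comparing the chance of building a lead with the chance of answering it, one
position at a time, removes the need to decide in advance which leads are safe.
This shortens the proof of the theorem of Lehre and Lin. It also reduces the
sufficient population size from order $n^{4/(1-\chi)}$ to order $n$, the order
suggested by their experiments.

Those experiments use random initialisation, whereas our results, like their
theorem, concern the start at $(0^n,0^n)$. A random start typically has a gap of
order $\sqrt n$, and the time until the players first engage requires a separate
analysis. It would also be interesting to see how far the cancellation extends to
the non-linear boundaries proposed in~\cite{LL24}.

\newpage
\section*{Omitted Proofs}

\LemMutation*

\begin{proof}
For $d>m$ all three terms vanish, so let $d\leq m$. A gain of at least $d$
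requires all bits in some set of $d$ zeros to flip, and the union bound over
these sets gives the upper bound. Flipping exactly $d$ zeros and nothing else has
probability $\binom md p^d(1-p)^{n-d}$, and $(1-p)^{n-d}\geq1-np=1-\chi$ by
Bernoulli's inequality. \qed
\end{proof}

\LemVisit*

\begin{proof}
For $d=1$ the bound exceeds $1$, so let $d\geq2$. Then $v\neq(0,0)$. Let $B$ be
the loser at $v$ and $A$ the other player. Call a generation \emph{eligible} if
all earlier generations were crossings, it is $A$'s turn, and $B$ has $m$ zeros.
The chase can arrive at $v$ only by a crossing in an eligible generation.
Eligibility is determined by the past. At most one generation is eligible,
because between two turns of $A$ in the chase, $B$ crosses and its number of
zeros drops. It therefore suffices to prove the bound for arriving at $v$ in one
eligible generation, conditional on its past.

Let this generation start from a position of type $(a,b)$. The target $n-a+b$ of
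$A$ is at least the number $n-m$ of $1$-bits of $B$, so $a-b\leq m$. If $A$ lands
exactly on its target, then $B$ has gap $1$, and each further $1$-bit adds one to
the gap. To arrive at $v$, the selected offspring must thus gain $b+d-1$. We may
assume that $b+d-1\leq a$, since this is impossible otherwise.

Condition on the set of indices of the offspring that gain at least $b$, which
is non-empty in a crossing, and on the index selected from it. The offspring are
independent, and selection depends on them only through this set. Hence the
selected offspring is distributed as a single mutant conditioned on gaining at
least $b$. By Lemma~\ref{lem:mutation}, the probability of arriving at $v$ is at
most
\begin{align*}
  \frac{q(a,b+d-1)}{q(a,b)}
  &\leq\frac{p^{d-1}}{1-\chi}\cdot\frac{\binom a{b+d-1}}{\binom ab}.\\
\intertext{By the identity
$\binom a{b+d-1}\binom{b+d-1}{d-1}=\binom ab\binom{a-b}{d-1}$, together with
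$a-b\leq m$ and $b\geq1$, the right-hand side equals}
  \frac{p^{d-1}}{1-\chi}\cdot\frac{\binom{a-b}{d-1}}{\binom{b+d-1}{d-1}}
  &\leq\frac{p^{d-1}}{1-\chi}\cdot\frac{\binom m{d-1}}{d}.
\end{align*}
This is the claimed bound. \qed
\end{proof}

\LemEnd*

\begin{proof}
Let $v=(X,Y)$ have type $(m,d)$. Suppose first that $X<n$, so that $d\leq m$. We
insert Lemma~\ref{lem:visit} in~\eqref{eq:end}, and use
$(1-q)^\lambda\leq e^{-\lambda q}\leq1/(\lambda q)$ with the lower bound of
Lemma~\ref{lem:mutation}. Since $d\binom md=(m-d+1)\binom m{d-1}$, we obtain
\begin{align*}
  \Pr(S=v)
  &\leq\frac{\binom m{d-1}p^{d-1}}{(1-\chi)\,d}\cdot
       \frac{1}{\lambda(1-\chi)\binom md p^d}\\
  &=\frac{1}{(1-\chi)^2\lambda p\,(m-d+1)}
  \;\leq\;\frac{n}{\chi(1-\chi)^2\lambda}.
\end{align*}
There are $n(n+1)$ such positions, which gives the first term.

The remaining positions other than $(n,n)$ are $(n,n-m)$ for $1\leq m\leq n$, of
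type $(m,m+1)$. By Lemma~\ref{lem:visit} and $p\leq1/2$, the chase visits one of
them with probability at most
\[
  \sum_{m=1}^{n}\frac{p^m}{(1-\chi)(m+1)}
  \leq\frac{p}{2(1-\chi)(1-p)}\leq\frac{\chi}{(1-\chi)n},
\]
which is the second term. \qed
\end{proof}

\ThmMain*

\begin{proof}
The restarts divide the run into rounds of $L:=2\lceil T_c\rceil>2n$ generations.
Each round is the beginning of an independent copy of Algorithm~\ref{alg:coea}
and, by~\eqref{eq:progress}, contains the whole chase of that copy. Call the
round \emph{good} if the chase ends at $(n,n)$. By Lemma~\ref{lem:end} and
$\lambda\geq n^4$, a round fails to be good with probability $\eta=O(1/n)$. The
expected number of generations before the first good round is therefore
$L\eta/(1-\eta)=O(1)$.

A good round finds a $\delta$-approximation within
$t:=\lfloor(2-\delta)n\rfloor+1$ generations: either $\tau<t$ and the optimum has
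already been reached, or~\eqref{eq:progress} gives
$2n-X_t-Y_t\leq2n-t<\delta n$. The expected total is thus at most
$(2-\delta)n+O(1)$ generations, each of which costs $\lambda$ evaluations. \qed
\end{proof}

\ThmLinear*

\begin{proof}
We bound the probability that $S$ is not a $\delta$-approximation. Let $v$ be a
position of type $(m,d)$ that is not a $\delta$-approximation. The loser has at
least as many zeros as its opponent, so $m\geq\delta n/2$.

Since $mp\leq1$, Lemma~\ref{lem:visit} gives $\Pr(S=v)\leq1/((1-\chi)\,d!)$.
Hence the at most $(n+1)^2$ positions with $d>\delta n/4$ contribute $o(1)$ in
total.

Now let $d\leq\delta n/4$, so that $p(m-d+1)\geq\delta\chi/4$. Fix the loser and
$m$, for which there are at most $2n$ choices; then $d$ determines $v$. Put
$w_d:=\binom md p^d$ and $\alpha:=(1-\chi)\lambda$. By~\eqref{eq:end} and
Lemmas~\ref{lem:mutation} and~\ref{lem:visit},
\[
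  \Pr(S=v)\leq\frac{w_d\,e^{-\alpha w_d}}{(1-\chi)\,p\,(m-d+1)}
  \leq\frac{4}{\delta\chi(1-\chi)}\,w_d\,e^{-\alpha w_d}.
\]
For $1\leq d\leq m$ we have $w_{d+1}/w_d=(m-d)p/(d+1)\leq1/2$, and so
$w_d\leq2(w_d-w_{d+1})$. It follows that
\[
  \sum_{d=1}^{m}w_d\,e^{-\alpha w_d}
  \leq2\sum_{d=1}^{m}\int_{w_{d+1}}^{w_d}e^{-\alpha u}\,du
  \leq\frac2\alpha .
\]
The positions with $d\leq\delta n/4$ therefore contribute at most
\[
  2n\cdot\frac{4}{\delta\chi(1-\chi)}\cdot\frac{2}{(1-\chi)\lambda}
  =\frac{16\,n}{\delta\chi(1-\chi)^2\lambda}\leq\frac12 .
\]
So each round of $L=2\lceil T_c\rceil$ generations independently finds a
$\delta$-approximation with probability at least $1/2-o(1)$. The expected runtime
is at most $(2+o(1))L\lambda=(16+o(1))(2-\delta)\lambda n$, which is below
$24(2-\delta)\lambda n$ for large $n$. \qed
\end{proof}

\end{document}
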